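# Decision Variance and the Minimax Regret of Online Learning under Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local risk model of Vakili, Boukouvalas and Zhao, a risk measure is applied to the law of each round's reward, so the randomness of the learner's own decisions counts as risk. We determine the minimax regret exponents of this model for every spectral risk measure with bounded spectrum, under full information and under bandit feedback. They are governed by the number $d$ of CVaR levels in the measure. With $K\le T$ actions and $T$ rounds, the rates are $T^{3/4}+K^{1-1/d}$ and $\sqrt{KT}+T^{3/4}+K^{1/4-1/(2d)}T^{3/4}$, respectively. In particular, risk aversion can make the dependence on $K$ under full information nearly linear instead of logarithmic. For the mean-Gini measure with $K=T$, the full-information regret is $\Theta(T/\log^2T)$, and no finite amount of extra data improves this order. The lower bounds rest on Brouwer's fixed point theorem and a volume argument. The matching policies are deterministic. For mean-variance with bounded rewards, the results show that the previously asserted linear lower bound does not hold.

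**Keywords:** online learning, multi-armed bandit, full information, spectral risk measure, decision variance

## 1 Introduction

### 1.1 Risk-Neutral Online Learning

A learner chooses one of $K$ actions in each of $T$ rounds. Action $k$ yields i.i.d. rewards $X_{k,t}\in[0,1]$ with an unknown distribution function $F_k$. Under full information the learner then sees all $K$ rewards. Under bandit feedback it sees only the reward of its chosen action $\pi_t$.

For expected reward, the minimax regrets have orders $\sqrt{T\log K}$ and $\sqrt{KT}$ [2, 3]. The logarithm in the first rate is what makes learning with very many actions possible. Ties are harmless here, since a mixture of optimal actions is optimal.

### 1.2 Risk-Averse Online Learning and Main Results

Vakili, Boukouvalas and Zhao [1] charge the learner, in every round, the risk of the random variable $X_{\pi_t,t}$. This suits settings such as clinical trials, where each round is a different patient. The law of $X_{\pi_t,t}$ is a mixture of the $F_k$, because $\pi_t$ depends on random data, and a mixture can be riskier than all its components. For mean-variance, [1] identifies the excess as *decision variance* and asserts that it forces linear worst-case regret with two actions.

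The underlying question is how much decision variance limits learning. We answer it for the spectral risk measures [4]

$$\rho_g(F)=\int_0^1 g(F(x))\,dx-1,$$

where $g$ is concave, nondecreasing and Lipschitz on $[0,1]$, with $g(0)=0$ and $g(1)=1$. Let $d\in\{0,1,\dots,\infty\}$ be the number of points of $(0,1)$ near which $g$ is not affine.

- The case $d=0$ is the negative mean.
- Conditional value at risk (CVaR), with $g(s)=\min\{s/\alpha,1\}$, has $d=1$. A combination of CVaR at $d$ distinct levels has parameter $d$.
- The mean-Gini measure $-\mathbb EX+\frac\gamma2\mathbb E|X-X'|$ [5], where $X'$ is an independent copy and $0<\gamma\le1$, has $g(s)=s+\gamma s(1-s)$ and $d=\infty$.

We call $g$ *curved* if it is strongly concave on some interval, as it is for mean-Gini. Write $R^{\rm full}$ and $R^{\rm bandit}$ for the minimax regrets. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log(KT)$. These powers and all constants may depend on the risk measure.

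**Theorem 1.** *Let $\rho$ be spectral with $d\ge1$, or let $\rho$ be mean-variance and put $d=1$. Fix $\nu\ge1$ and let $K,T\ge2$.*

*(a) If $d<\infty$, then*

$$R^{\rm full}=\tilde\Theta\Big(T^{3/4}+\min\{K,T\}^{1-1/d}\Big)\qquad(K\le T^\nu),$$

$$R^{\rm bandit}=\tilde\Theta\Big(\sqrt{KT}+T^{3/4}+K^{\frac14-\frac1{2d}}T^{3/4}\Big)\qquad(K\le T).$$

*(b) If $d=\infty$, the same formulas hold with $1/d=0$, up to factors $T^{o(1)}$. If $g$ is curved, they hold up to logarithmic factors.*

*(c) If $g$ is curved and $T\le K\le T^\nu$, then $R^{\rm full}=\Theta(T/\log^2T)$, with constants depending on $g$ and $\nu$. The upper bound holds for every spectral measure.*

There are two transitions. From $d=3$ on, the cost of decision variance in the bandit setting is no longer an additive $T^{3/4}$. From $d=5$ on, the full-information regret can grow polynomially in $K$. For mean-Gini with $K=T$, the risks of all actions can be estimated to accuracy $\tilde O(T^{-1/2})$, and yet the regret is almost linear.

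Theorem 1 also corrects [1, Theorem 1]: for bounded rewards, the two-action mean-variance regret is $\tilde\Theta(T^{3/4})$. The instance in [1] includes a Gaussian action, but the gap in the proof is unrelated to that. The proof selects a set of rounds $S_0$ depending on the instance, and then selects the instance depending on $S_0$. A policy can escape by being undecided about different instances in different rounds. Our lower bounds show that this escape closes when many actions have mutually different laws. A single instance then makes the policy pay in many rounds at once.

### 1.3 Related Work

Most work on risk-averse bandits applies the risk measure to individual actions or to the empirical distribution of the collected rewards [6, 7, 8]. Neither criterion measures how the decision in a given round varies between runs. The closest work on the local model is [1]. We know of no earlier bounds in that model for spectral measures.

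Chen and Lu [9] show that regret times the standard deviation of a terminal pull count is $\Omega(T^{3/2})$, a trade-off that balances at $T^{3/4}$. Wang, Ye and Zhong [10] show that this product has no polynomial dependence on $K$. Theorem 3 below shares their idea of comparing the sensitivity of a pull count with its spread. We apply it to the Jacobian of many counts at once, which yields the dependence on $K$.

Replicable algorithms [11, 12, 13] repeat their decisions on fresh data when given the same random seed. We borrow from that literature the combination of exponential weights with correlated sampling [14, 15]. Rounding along a tree is in the spirit of Kleinberg and Tardos [16]. In the local model, however, a random seed is itself a source of risk, and only the round number can take its place.

Topological lower bounds for stability with little or no shared randomness are due to Dixon, Pavan, Vander Woude and Vinodchandran [17] and to Chase, Moran and Yehudayoff [18]; see also [19]. These are the closest precedents for Theorem 2. Our argument prescribes fractional expected pull counts, and it needs no accuracy guarantee in any single round.

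## 2 Problem Formulation and Preliminaries

Rewards are independent across actions and rounds. Let $\|F-G\|=\sup_x|F(x)-G(x)|$. A risk measure $\rho$ on distribution functions on $[0,1]$ is *regular* if it is concave in $F$ and Lipschitz in this norm. Spectral measures are regular. So is mean-variance, $\sigma^2-\lambda\mu$ with $\lambda\ge0$.

Put $p_{k,t}=\Pr[\pi_t=k]$, $\rho^*=\min_k\rho(F_k)$ and $\Gamma_k=\rho(F_k)-\rho^*$. Let $\tau_k$ be the total number of plays of action $k$. The regret is

$$R_\pi(T)=\sum_{t=1}^T\Big[\rho\Big(\sum_kp_{k,t}F_k\Big)-\rho^*\Big].$$

By concavity, the best policy for known distributions plays a single action, so this extends the definition in [1]. The minimax regret is $\inf_\pi\sup_{F_1,\dots,F_K}R_\pi(T)$. Policies know $\rho$, $K$ and $T$, and may randomize.

We say that $\rho$ has *order $d$* if

$$\rho(F)=\min_{a\in[0,1]^d}U(a,F),$$

where $U$ is affine in $F$, convex in $a$, and uniformly Lipschitz in both. Mean-variance has order 1, with $U(a,F)=\int[(x-a)^2-\lambda x]\,dF(x)$.

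A spectral measure with finite parameter $d$ has order $d$. Indeed, $g(s)=c_0s+\sum_{j=1}^dc_j\min\{s,\alpha_j\}$ with $c_j\ge0$, and, as in [20],

$$\int_0^1\min\{F(x),\alpha\}\,dx=\min_{a\in[0,1]}\Big[\int_0^aF(x)\,dx+\alpha(1-a)\Big].$$

**Concentration inequalities and other tools.** Besides Hoeffding's inequality and Brouwer's theorem, we use three published results.

- **(F1)** The empirical distribution function $G$ of $m$ i.i.d. draws from $F$ satisfies $\Pr[\|G-F\|>\eta]\le2e^{-2m\eta^2}$ [21].
- **(F2)** A uniformly bounded, uniformly Lipschitz class of convex functions on $[0,1]$ has a sup-norm $\varepsilon$-net of size $\exp(O(\varepsilon^{-1/2}))$ [22].
- **(F3)** For $2\le K\le T$, Bernoulli bandits with means in $[1/4,3/4]$ have risk-neutral minimax regret $\Omega(\sqrt{KT})$ [2, proof of Theorem 5.1].

## 3 Lower Bounds

### 3.1 Decomposing the Regret

Define the Jensen gap

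$$J(F,G)=\rho\Big(\frac{F+G}2\Big)-\frac{\rho(F)+\rho(G)}2\ \ge0.$$

The following inequality takes the place of the identity in [1, Lemma 2].

**Lemma 1.** *For every concave $\rho$ and every policy,*

$$R_\pi(T)\ge\sum_k\Gamma_k\,\mathbb E\tau_k+\sum_t\sum_{j,k}p_{j,t}\,p_{k,t}\,J(F_j,F_k).$$

*Proof.* Apply concavity to $\sum_kp_{k,t}F_k=\sum_{j,k}p_{j,t}p_{k,t}(F_j+F_k)/2$, and sum over $t$. ∎

### 3.2 Hard Instances

We need many laws of equal risk whose pairwise mixtures are riskier. For $0<\varepsilon\le1$, an *$(N,\varepsilon)$-family with slope $\kappa>0$* consists of a reference law $F_0$ and laws

$$F_{k,\theta}=\theta F_k^1+(1-\theta)F_k^0,\qquad k\in[N],\ \theta\in[1/4,3/4],$$

where $F_k^0,F_k^1$ are distribution functions, such that:

1. $\rho(F_{k,1/2})=\rho(F_0)$, and $\rho(F_{k,\theta'})-\rho(F_{k,\theta})\ge\kappa(\theta'-\theta)$ whenever $\theta'\ge\theta$.
2. $J(F_0,F_{k,\theta})\ge\varepsilon$ and $J(F_{j,\theta'},F_{k,\theta})\ge\varepsilon$ for all $k$, all $j\ne k$ and all $\theta,\theta'$.

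**Lemma 2.** *The following families exist, with $c,\kappa>0$ independent of $N$.*

*(i) For a spectral measure and any integer $1\le d'\le d$: an $(N,cN^{-1/d'})$-family for every $N$.*

*(ii) For curved $g$: an $(N,c/\log^2(N+1))$-family for every $N$.*

*(iii) For mean-variance: a $(1,c)$-family.*

*Proof.* See Appendix A.

Let $K>N$. For $\theta\in[1/4,3/4]^N$, give action $k\le N$ the law $F_{k,\theta_k}$, and give all other actions the reference law. Put

$$V_k=\sum_tp_{k,t}(1-p_{k,t}),\qquad V=\sum_{k\le N}V_k.$$

Lemma 1 gives

$$R_\pi(T)\ge\sum_k\Gamma_k\,\mathbb E\tau_k+\varepsilon V.\tag{1}$$

Each reward of action $k\le N$ can be generated from one Bernoulli$(\theta_k)$ variable and randomness that does not depend on $\theta$. The expectation of any function of the action sequence is therefore a polynomial in $\theta$.

### 3.3 Worst-case Regret

Think of $\theta_k$ as a price that is raised when action $k$ is used more than a quota. The next lemma provides equilibrium prices for any policy.

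**Lemma 3.** *Let $Q=[\frac12-\delta,\frac12+\delta]^N$, let $f:Q\to\mathbb R^N$ be continuous, and let $q\in\mathbb R^N$. There is $\theta\in Q$ at which every $k$ is of one of three types:*

- *low: $\theta_k=\frac12-\delta$ and $f_k(\theta)\le q_k$;*
- *interior: $|\theta_k-\frac12|<\delta$ and $f_k(\theta)=q_k$;*
- *high: $\theta_k=\frac12+\delta$ and $f_k(\theta)\ge q_k$.*

*Proof.* Let $\Pi$ be the coordinatewise projection onto $Q$. Take a Brouwer fixed point of $\theta\mapsto\Pi(\theta+f(\theta)-q)$. ∎

**Theorem 2.** *Suppose a concave $\rho$ has an $(N,\varepsilon)$-family with slope $\kappa$, where $N\le\min\{K-1,T\}$. Then*

$$R^{\rm full}\ge N\min\{\kappa/8,\ \varepsilon/4\}.$$

*This remains true if the learner is given any fixed finite number of additional samples of every action in advance.*

*Proof.* Fix a policy. Apply Lemma 3 with $\delta=1/4$, $f_k(\theta)=\mathbb E_\theta\tau_k$ and $q_k=1/2$.

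Suppose some action is low. Then all high actions and all reference actions have gap at least $\kappa/4$. The remaining actions are played at most $N/2\le T/2$ times in expectation. So the regret is at least $\kappa T/8\ge\kappa N/8$.

Suppose no action is low. A high action has gap at least $\kappa/4$ and $\mathbb E\tau_k\ge1/2$, so it contributes at least $\kappa/8$ to (1). An interior action has $\sum_tp_{k,t}=1/2$. Hence every $p_{k,t}\le1/2$ and $V_k\ge1/4$, so it contributes at least $\varepsilon/4$. Summing over $k\le N$ gives the bound.

Additional samples leave $f$ polynomial, so the same proof applies. ∎

Theorem 2 uses only the continuity of $f$. Limited data also restricts how fast $f$ can vary. If the quotas range over a cube, Lemma 3 forces the image of $f$ to have large volume. Comparing these two facts gives the next result.

**Theorem 3.** *Under the assumptions of Theorem 2, and without additional samples, there is $c>0$ depending only on $\kappa$ such that, for $T\ge2$,*

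$$R^{\rm full}\ge\frac{c\,\varepsilon\,T^{3/4}}{\log^{1/4}T},$$

*and, if $K\le T$,*

$$R^{\rm bandit}\ge c\Big(\sqrt{KT}+\frac{\varepsilon^{1/2}N^{1/4}T^{3/4}}{\log^{1/4}T}\Big).$$

*Proof.* See Appendix B.

## 4 Risk-Averse Policies

Scaling $\rho$ scales the regret. We therefore assume that $\rho$ is 1-Lipschitz, and likewise the functionals $U$ used below, with the sup norm on $a$. Every round then has regret at most 1. Put $L=\lceil10\log(KT)\rceil$.

### 4.1 A Stage Common to Both Settings

Fix an accuracy $\eta\in[1/T,1]$. A *block* of action $k$ is the empirical distribution function $G$ of $m=\lceil L/\eta^2\rceil$ of its rewards. It is *accurate* if $\|G-F_k\|\le\eta$.

Each block receives a label $v(G)\in\{0,1\}^h$. Its *word* is this label followed by the binary name of $k$, and has length $H=h+\lceil\log_2K\rceil$. Labels are designed so that mixing actions is cheap when their words share a long prefix. A labelling has *multiplicity* $D$ if it takes at most $D$ values on every ball of radius $\eta$. We use three labellings.

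**(A) Any regular measure.** Use the empty label.

**(B) A measure of order $d$.** Let $\ell=\lceil\log_2T\rceil$. A point of $(0,1)$ has depth $i$ if it is an odd multiple of $2^{-i}$. Choose $a_1,\dots,a_d$ in turn. Among the points of depth at most $\ell$, let $a_j$ minimize

$$\varphi_G(s)+3\eta\cdot\operatorname{depth}(s),\qquad\varphi_G(s)=\min_{a'\in[0,1]^{d-j}}U\big((a_1,\dots,a_{j-1},s,a'),G\big).$$

Ties are broken by a fixed rule. The label interleaves the $\ell$-digit binary expansions of the coordinates of $a(G)=(a_1,\dots,a_d)$. The depth penalty keeps the multiplicity small even when the exact minimizer of $U(\cdot,G)$ is unstable.

**(C) Any spectral measure.** Let $g'$ be a bounded choice of supergradient. Each tangent functional

$$U_G(F)=\rho(G)+\int_0^1g'(G(x))\big(F(x)-G(x)\big)\,dx$$

majorizes $\rho$ and equals it at $G$. It has the form $\int u_G\,dF$, where $u_G(y)=\mathrm{const}+\int_y^1g'(G(x))\,dx$. These functions $u_G$ are convex, uniformly bounded and uniformly Lipschitz. By (F2), at most $T^{1/4}$ of them form an $O(1/\log^2T)$-net of all of them. Label a block by the member of this net whose functional is smallest at that block.

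**The walk.** Let $W$ be a nonzero measure on words, and write $W(x)$ for the mass of words with prefix $x$. For $u\in[0,1)^H$, build a word $z(W,u)$ from the empty prefix. At step $i$, append 0 to the current prefix $x$ if $u_i<W(x0)/W(x)$, and append 1 otherwise. The set of $u$ that reach $x$ is a box of volume $W(x)/W(\emptyset)$. We replace random choices of $u$ by fixed points.

**Lemma 4.** *Let $b=2H\log(4TH+1)+3$. For every $n\le2T$ there are $u^1,\dots,u^n\in[0,1)^H$ such that each axis-parallel box of volume $v$ contains between $nv/2-b$ and $2nv+b$ of them.*

*Proof.* See Appendix C.

> **Stage$(\eta,n,(c_k))$**
> 1. For each action $k$, read $c_k$ blocks formed from observations not read before.
> 2. Discard each block whose risk exceeds the least risk among these blocks by more than $L\eta$.
> 3. Each remaining block $G$ of action $k$ adds mass $e^{-\rho(G)/\eta}/c_k$ to its word. Call the resulting measure $W$.
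> 4. In round $t=1,\dots,n$ of the stage, play the action named in $z(W,u^t)$.

Our policies depend on the data only through the blocks they read. Given the earlier blocks, newly read observations are independent with their original laws. In the *ideal run*, each block is instead drawn independently from its law conditioned on being accurate. At most $KT$ blocks are read. By (F1), the real and ideal runs can be coupled to agree except with probability $2KTe^{-2L}$. Since $\rho$ is Lipschitz, their regrets differ by at most 1. We analyze the ideal run.

Let $G_k$ be a block of action $k$ conditioned on being accurate. Define a deterministic probability measure on words by

$$\bar W(v,k)=\mathcal Z^{-1}\,\mathbb E\big[e^{-\rho(G_k)/\eta}\,\mathbb I[v(G_k)=v]\big],\qquad w_k=\sum_v\bar W(v,k),$$

where $\mathcal Z$ is the normalizing constant. Accuracy implies

$$K^{-1}e^{-2-\Gamma_k/\eta}\le w_k\le e^{2-\Gamma_k/\eta}.\tag{2}$$

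For $0\le i<H$, let $A_i$ be the expected number of $t\le n$ for which $z(W,u^t)$ and $z(\bar W,u^t)$ first differ at bit $i+1$. Put $N_i=\min\{2^i,KD\}$ and $b'=bD+1$.

Call a stage *valid* if $n\le2T$, its counts are determined by earlier blocks, and almost surely $c_k\ge1$ for every $k$ with $\Gamma_k\le L\eta$.

**Lemma 5.** *In a valid stage of the ideal run:*

*(i) Each action with $c_k\ge1$ is played at least $nw_k/110-b'$ times.*

*(ii) If $M>0$ is deterministic and $c_k\ge Mw_k$ whenever $c_k\ge1$, then $A_i\le11n\sqrt{N_i/M}+(b+8)N_i$.*

*(iii) If all $c_k$ equal a constant $c$, then $A_i\le11n\sqrt{D/c}+(b+8)N_i$.*

**Lemma 6.** *The first $n'\le n$ rounds of a valid stage of the ideal run have regret at most $n'\zeta+\sum_{i<H}\omega_iA_i$. The parameters are as follows.*

| Labelling | Multiplicity $D$ | $\zeta$ | $\omega_i$ |
|---|---|---|---|
| (A) | $1$ | $(L+2)\eta$ | $1$ |
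| (B) | $\ell^d$ | $(L+2+4d\ell)\eta$ | $2^{1-i/d}$ |
| (C) | $T^{1/4}$ | $(L+2)\eta+O(1/\log^2T)$ | $2\,\mathbb I[i<h]$ |

*Proofs.* See Appendix C.

### 4.2 The Bandit Setting

Exploration creates decision variance too, so the policy explores through the stages themselves. By Lemma 5(i), each stage supplies the samples that Lemma 5(ii) needs for a stage twice as long.

Use labelling (A) or (B), and set

$$B=\max_i\omega_i\sqrt{N_i},\qquad\eta=\sqrt{(K+B\sqrt T)/T}.$$

If $\eta>1$, play arbitrarily. Otherwise let $r^*$ be the largest integer with $\eta L^{r^*}\le1$. Put $\eta_r=\eta L^{r^*-r}$ and $m_r=\lceil L/\eta_r^2\rceil$.

> **Bandit policy** (stopped at time $T$)
>
> Play each action $Lm_0$ times. All actions are active in epoch 0, and these observations are their reserves. Then, for $r=0,\dots,r^*$:
> 1. Run stages with accuracy $\eta_r$ and lengths $n=1,2,4,\dots$. Inactive actions have $c_k=0$.
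> 2. In every stage, each active action reads one block from its reserve. Except in the first stage of the epoch, it also reads as many complete blocks as its plays in the previous stage provide.
> 3. If $r<r^*$, end the epoch after the first stage with $n\ge2300K(Lm_{r+1}+b')$. Actions played at least $Lm_{r+1}$ times in that stage are active in the next epoch, with those observations as their reserves.

**Theorem 4.** *Let $K\le T$. For every regular measure, this policy with labelling (A) has regret $\tilde O(K^{1/4}T^{3/4})$. For every measure of order $d$, with labelling (B) it has regret*

$$\tilde O\big(\sqrt{KT}+T^{3/4}+K^{\frac14-\frac1{2d}}T^{3/4}\big).$$

*Proof.* See Appendix D.

### 4.3 The Full Information Setting

Take $\eta=T^{-1/4}$ and play arbitrarily for $m$ rounds. For $j=1,2,\dots$, run a stage of length $2^jm$ with all $c_k=2^{j-1}$, using the observations of the preceding $2^{j-1}m$ rounds. Stop at time $T$.

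**Theorem 5.** *This policy has regret*

- *$\tilde O(T^{3/4}+\min\{K,T\})$ for every regular measure, with labelling (A);*
- *$\tilde O(T^{3/4}+\min\{K,T\}^{1-1/d})$ for every measure of order $d$, with labelling (B);*
- *$O(T/\log^2T)+\tilde O(T^{7/8})$ for every spectral measure, with labelling (C).*

*Proof.* See Appendix D.

*Proof of Theorem 1.* Theorems 4 and 5 give all the upper bounds. For the lower bounds, use Theorems 2 and 3 with the families of Lemma 2, taking first $N=1$ and then $N=\min\{K-1,T\}$. When $d=1$, the choice $N=1$ suffices, which covers mean-variance. When $d=\infty$, Lemma 2(i) applies with every fixed $d'$, so the loss is $T^{o(1)}$. For curved $g$, Lemma 2(ii) reduces this loss to logarithms. With Theorem 2, it also gives $\Omega(T/\log^2T)$ when $K\ge T$. ∎

## 5 Conclusion

The cost of decision variance depends on how many equally risky laws a measure penalizes for being mixed. For mean-variance and CVaR, it adds $T^{3/4}$ to the regret, up to logarithms. As the number of CVaR levels grows, the cost increases with the number of actions. For curved spectra it becomes almost linear in $T$ once $K\ge T$, even with full information and additional data. Mean-Gini attains, up to logarithms, the worst rates possible for any regular measure. The exact logarithmic factors outside Theorem 1(c) remain open.

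## Appendix A: Proof of Lemma 2

For a spectral measure,

$$J(F,G)=\int_0^1\Big[g\Big(\frac{F(x)+G(x)}2\Big)-\frac{g(F(x))+g(G(x))}2\Big]dx,$$

and the integrand is nonnegative.

**Equalizing the risks.** Choose $\beta>0$ so small that the intervals used below lie in $(2\beta,1)$. Put $w=(g(2\beta)-g(\beta))/4$. Then $w>0$, since otherwise $g$ would be constant on $[\beta,1]$.

A *shape* is a nondecreasing right-continuous function $S:[\frac12,\frac12+w)\to[2\beta,1]$. Put $I_S=\int g(S(x))\,dx\in[0,w]$ and $y_S=\frac14+\frac{I_S}{4w}$. For $\theta\in[0,1]$, define

$$F_{S,\theta}(x)=\begin{cases}\beta\theta,&0\le x<1/4,\\ \beta,&1/4\le x<y_S,\\ 2\beta,&y_S\le x<1/2,\\ S(x),&1/2\le x<1/2+w,\\ 1,&x\ge1/2+w.\end{cases}$$

This is a distribution function, and it is affine in $\theta$. The second and third pieces contribute $g(2\beta)/4-I_S$ to the risk, and the fourth contributes $I_S$. Hence

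$$\rho(F_{S,\theta})=g(\beta\theta)/4+\text{const},$$

with a constant that does not depend on $S$. By concavity, the slope in $\theta$ is at least $w$.

Given shapes $S_0,\dots,S_N$, take $F_0=F_{S_0,1/2}$ and $F_{k,\theta}=F_{S_k,\theta}$. Property 1 holds with $\kappa=w$. It remains to choose shapes with large Jensen gaps.

**(i)** Choose $d'$ disjoint intervals $[a_i,b_i]\subset(0,1)$, in increasing order, on each of which $g$ is not affine. Each has a positive midpoint gap. Let $\gamma$ be the least of these gaps.

Put $M=\lceil(N+1)^{1/d'}\rceil$, and split the domain of the shapes into $d'$ equal pieces. On piece $i$, let the shape equal $a_i$ on the first fraction $j_i/M$ and $b_i$ on the rest, where $j_i\in[M]$. This gives $M^{d'}\ge N+1$ shapes. Any two of them take opposite endpoints of some $[a_i,b_i]$ on a set of length at least $w/(d'M)$. So $J\ge\gamma w/(d'M)$.

**(ii)** Suppose $g(s)+\gamma s^2$ is concave on $[a,b]\subset(0,1)$, with $\gamma>0$. Put $M=\lceil8\log(N+1)\rceil$. Split both $[a,b]$ and the domain of the shapes into $M$ equal pieces. A binary string of length $M$ defines a shape: on the $i$th piece of the domain, bit $i$ selects the left or right endpoint of the $i$th piece of $[a,b]$.

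By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all strings. Greedy selection therefore gives $N+1$ strings at pairwise distance at least $M/4$. For their shapes,

$$J\ge\frac w4\cdot\frac{\gamma(b-a)^2}{4M^2}.$$

**(iii)** Let $F_{1,\theta}$ put mass $\theta/2$ at each of $0$ and $1$, and the rest at $1/2$. Its mean-variance is $\theta/4-\lambda/2$. Put $s=1/(16(1+\lambda))$, and let $F_0$ have mean $1/2+s$ and variance $1/8+\lambda s$. Such a law exists on $[0,1]$, since $1/8+\lambda s\le1/4-s^2$. Then $\rho(F_0)=\rho(F_{1,1/2})$ and $J(F_0,F_{1,\theta})=s^2/4$. ∎

## Appendix B: Proof of Theorem 3

We treat together bandit feedback with general $N$ and full information with $N=1$. Fix a policy, and let $R$ be its largest regret over the instances of Section 3.2. The proof of Theorem 2 shows that $R>0$. We claim that

$$R\ge c\min\Big\{\varepsilon T,\ \frac{\varepsilon^{1/2}N^{1/4}T^{3/4}}{\log^{1/4}T}\Big\}.\tag{3}$$

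We may assume $R\le T\min\{\kappa/68,\varepsilon/8\}$. Then $V\le R/\varepsilon\le T/8$ on every instance. Put

$$\delta=\frac{17R}{\kappa T}\le\frac14,\qquad m=\Big\lfloor\frac TN\Big\rfloor\ge\frac T{2N},\qquad f_k(\theta)=\mathbb E_\theta\min\{\tau_k,m\},$$

and let $Y_k=\min\{\tau_k,m\}-f_k(\theta)$.

**Step 1: fluctuations of the counts.** Let $\tau_k'$ come from an independent run. Comparing the two runs round by round gives $\mathbb E|\tau_k-\tau_k'|\le2V_k$. Since $|Y_k|\le m$,

$$\mathbb E|Y_k|\le2V_k,\qquad\mathbb EY_k^2\le2mV_k.\tag{4}$$

Also, $\mathbb E|\tau_k-\tau_k'|\ge2\,\mathbb E(\tau_k-m)^+\Pr[\tau_k'\le m]$. If $f_k\le m/2$, the last probability is at least $1/2$, so

$$\mathbb E(\tau_k-m)^+\le2V_k.\tag{5}$$

**Step 2: most quotas are met.** Apply Lemma 3 to any $q\in[m/4,m/2]^N$. By (5), the low and interior actions together are played at most $T/2+2V\le3T/4$ times in expectation. If some action were low, the high and reference actions would have gap at least $\kappa\delta$. The regret would then be at least $\kappa\delta T/4>R$. So no action is low.

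Each high action costs at least $\kappa\delta m/4$. If there were $N/2$ or more of them, the regret would be at least $\kappa\delta T/16>R$. Hence the set $S$ of interior actions has $|S|>N/2$.

**Step 3: the Jacobian is large somewhere.** For $S\subseteq[N]$, let $E_S$ be the compact set of $\theta\in Q$ such that $\theta_k=\frac12+\delta$ for $k\notin S$ and $f_k(\theta)\in[m/4,m/2]$ for $k\in S$. By Step 2, the cube $[m/4,m/2]^N$ is covered by the sets $\{q:q_S\in f_S(E_S)\}$ with $|S|>N/2$. For one such $S$, therefore,

$$\operatorname{vol}f_S(E_S)\ge2^{-N}(m/4)^{|S|}\ge(m/16)^{|S|}.$$

Let $\Lambda=(\partial f_k/\partial\theta_j)_{k,j\in S}$. The change of variables inequality gives

$$\operatorname{vol}f_S(E_S)\le\int_{E_S}|\det\Lambda|\,d\theta_S.$$

So $|\det\Lambda|\ge(m/(32\delta))^{|S|}$ at some $\theta\in E_S$, which we now fix. Write $\|\cdot\|_*$ for the sum of singular values. The arithmetic-geometric mean inequality gives

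$$\|\Lambda\|_*\ge\frac{|S|m}{32\delta}\ge\frac T{128\delta}.\tag{6}$$

**Step 4: the Jacobian is controlled by $V$.** Let $B_{j,s}$, for $s\le T$, be the Bernoulli variable behind the $s$th observation of action $j$. Put

$$\xi_{j,s}=\frac{B_{j,s}-\theta_j}{\theta_j(1-\theta_j)}.$$

It has mean zero, and both its variance and the length of its range are at most $16/3$. Differentiating the product measure gives $\Lambda_{kj}=\mathbb E[Y_k\sum_{s\le T}\xi_{j,s}]$.

Under bandit feedback, $Y_k\mathbb I[\tau_j<s]$ does not depend on $B_{j,s}$. Thus $\Lambda=\mathbb E[YZ^\top]+\mathbb E[Y\tilde Z^\top]$, where the vectors are indexed by $S$ and

$$Z_j=\sum_{s\le m}\xi_{j,s},\qquad\tilde Z_j=\sum_{m<s\le T}\xi_{j,s}\,\mathbb I[\tau_j\ge s].$$

Under full information with $N=1$, we have $m=T$, and the same identity holds with $\tilde Z=0$.

In the bandit case, the event $\{\tau_j\ge s\}$ does not depend on $B_{j,s},B_{j,s+1},\dots$. The terms of $\tilde Z_j$ are therefore orthogonal, and (5) gives

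$$\mathbb E\tilde Z_j^2\le\tfrac{16}3\,\mathbb E(\tau_j-m)^+\le11V_j.$$

By (4) and Cauchy–Schwarz,

$$\big\|\mathbb E[Y\tilde Z^\top]\big\|_*\le\mathbb E\big[\|Y\|_2\|\tilde Z\|_2\big]\le5\sqrt m\,V.$$

For a unit vector $a$, Hoeffding's inequality gives $\Pr[|a^\top Z|>y]\le2e^{-y^2/(15m)}$. With $x=\sqrt{150m\log T}$, integrating this tail gives

$$|\mathbb E[Y_k\,a^\top Z]|\le x\,\mathbb E|Y_k|+m\,\mathbb E(|a^\top Z|-x)^+\le2xV_k+7m^{3/2}T^{-10}.$$

This bounds the Euclidean norm of row $k$ of $\mathbb E[YZ^\top]$. The norm $\|\cdot\|_*$ is at most the sum of the row norms. Also, $7Nm^{3/2}T^{-10}\le1/32$ for $T\ge2$. Hence

$$\|\Lambda\|_*\le(2x+5\sqrt m)V+1/32.\tag{7}$$

**Step 5: conclusion.** The right side of (6) is at least $1/16$. So (6) and (7) give $T/\delta\le CV\sqrt{m\log T}$ for an absolute constant $C$. Substituting $\delta=17R/(\kappa T)$, $V\le R/\varepsilon$ and $m\le T/N$ yields

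$$R^2\ge\frac{\kappa\,\varepsilon\,N^{1/2}T^{3/2}}{17C\sqrt{\log T}}.$$

This proves (3). Every family contains a family with $N=1$, so the full-information bound follows.

For the bandit bound, now give each action $k\in[K]$ the law $F_{1,\theta_k}$. These rewards can be simulated from Bernoulli$(\theta_k)$ losses. By Lemma 1, the regret is at least $\kappa$ times the risk-neutral regret for those losses. So (F3) gives $R^{\rm bandit}\ge c\sqrt{KT}$.

Finally, $\varepsilon^{1/2}N^{1/4}T^{3/4}$ is the geometric mean of $\varepsilon T$ and $\sqrt{NT}$. If it exceeds $\varepsilon T$, it is at most $\sqrt{KT}$. Combining this with (3) proves the theorem. ∎

## Appendix C: Proofs of Lemmas 4–6

**Proof of Lemma 4.** Draw the points independently and uniformly. If a box has expected count $\mu$, exponential moments with parameters $\pm1$ show that

$$\Pr[\text{count}>2\mu+x]\le e^{-x},\qquad\Pr[\text{count}<\mu/2-x]\le e^{-x}.$$

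There are at most $(2nH+1)^{2H}$ boxes with corners on the grid of spacing $1/(2nH)$. With $x=b-2$, a union bound shows that some choice of points has all these counts in $[\mu/2-x,\,2\mu+x]$. Every box lies between two grid boxes, the inner one possibly empty, whose volumes differ from its own by at most $1/n$. ∎

**Proof of Lemma 5.** Divide $W$ by $\mathcal Z$, which does not change the walk. The weight $e^{-\rho(G)/\eta}/\mathcal Z$ of an accurate block of action $k$ lies in $[e^{-2}w_k,e^2w_k]$. A discarded block has weight at most $e^{2-L}$, so discarding removes mass at most $e^{2-L}$ from each action.

For (i), note that $W(\emptyset)\le e^2$. An action with $c_k\ge1$ therefore holds a fraction at least $e^{-4}w_k-e^{-L}$ of the mass. The values of $u$ that select it form at most $D$ disjoint boxes. Lemma 4 gives (i), since $2e^4<110$ and $ne^{-L}/2\le1$.

For (ii) and (iii), at most $N_i$ prefixes $x$ of length $i$ have $\bar W(x)>0$. Take one with $W(x)>0$ too, and put $s=W(x0)/W(x)$. The values of $u$ for which both walks reach $x$ and then separate form a box. Its volume is at most

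$$\bar W(x)\Big|s-\frac{\bar W(x0)}{\bar W(x)}\Big|\le|W(x)-\bar W(x)|+|W(x0)-\bar W(x0)|.$$

Lemma 4 gives

$$A_i\le2n\sum_x\mathbb E\big[|W(x)-\bar W(x)|+|W(x0)-\bar W(x0)|\big]+bN_i,\tag{8}$$

where the sum runs over prefixes of length $i$ with $\bar W(x)>0$.

Condition on the earlier blocks. Let $W^\circ$ be the measure before discarding, and let $\bar W_k$ be the part of $\bar W$ that belongs to action $k$. The conditional mean of $W^\circ$ is $\sum_{k:c_k\ge1}\bar W_k$. By validity and (2), this omits mass at most $Ke^{2-L}$. The omitted and discarded masses together are at most $2Ke^{2-L}\le1/T$. Independence of the blocks gives

$$\operatorname{Var}W^\circ(x)\le e^2\sum_{k:c_k\ge1}\frac{w_k\bar W_k(x)}{c_k}.$$

Now sum the standard deviations over at most $N_i$ prefixes of equal length. In case (ii), the sum is at most

$$e\sum_x\sqrt{\bar W(x)/M}\le e\sqrt{N_i/M}.$$

In case (iii), each action gives mass to at most $D$ of these prefixes, so the sum is at most

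$$e\sum_k\sum_x\sqrt{w_k\bar W_k(x)/c}\le e\sum_kw_k\sqrt{D/c}=e\sqrt{D/c}.$$

Each of the two sums of absolute differences in (8) is at most the relevant bound plus $1/T$. Since $4e<11$ and $n\le2T$, both claims follow. ∎

**Proof of Lemma 6.** By validity, a block of an optimal action is read. Every word played therefore comes from a block $G$ with

$$\|G-F_{\pi_t}\|\le\eta,\qquad\rho(G)\le\rho^*+(L+1)\eta.\tag{9}$$

Fix a round $t$. Its reference word $\bar z=z(\bar W,u^t)$ is deterministic. It suffices to bound the regret of this round by

$$\zeta+\sum_i\omega_i\Pr[\text{the played word first differs from }\bar z\text{ at bit }i+1].$$

*Labelling (A).* Let $\bar k$ be the action in $\bar z$, and put $p=\Pr[\pi_t\ne\bar k]$. If $p=1$, the bound is trivial. Otherwise (9) gives $\Gamma_{\bar k}\le(L+2)\eta$. The law of the reward is within distance $p$ of $F_{\bar k}$, which proves the bound.

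*Labelling (B).* Each $\varphi_G$ is convex and 1-Lipschitz in $s$, and it is 1-Lipschitz in $G$.

We first bound the multiplicity. Fix $F$ and $a_1,\dots,a_{j-1}$. Suppose that two laws $G,G'$ within distance $\eta$ of $F$ select distinct points $s,s'$ of equal depth. A point $s''$ of smaller depth lies between them. By convexity we may assume $\varphi_F(s'')\le\varphi_F(s)$. Then $\varphi_G(s'')\le\varphi_G(s)+2\eta$, while the penalty of $s''$ is smaller by at least $3\eta$. This contradicts the choice of $s$. Thus, given the earlier coordinates, each coordinate has at most $\ell$ possible values, and the multiplicity is at most $\ell^d$.

Each coordinate choice raises the attainable minimum by at most $2^{-\ell}+3\eta\ell\le4\ell\eta$. So $U(a(G),G)\le\rho(G)+4d\ell\eta$.

Let $\bar a$ and $a^t$ be the points encoded by $\bar z$ and by the played word. Since $U(\bar a,\cdot)$ is affine and majorizes $\rho$, (9) gives

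$$\rho\Big(\sum_kp_{k,t}F_k\Big)\le\mathbb E\,U(\bar a,F_{\pi_t})\le\rho^*+(L+2+4d\ell)\eta+\mathbb E\|a^t-\bar a\|_\infty.$$

If the words agree on $i$ bits, then $\|a^t-\bar a\|_\infty\le2^{-\lfloor i/d\rfloor}\le2^{1-i/d}$. If they agree entirely, the distance is zero.

*Labelling (C).* The multiplicity is at most the size of the net. Let $\bar U$ be the tangent functional named by $\bar z$. The risk of the round is at most $\mathbb E\bar U(F_{\pi_t})$. When the two labels agree, (9) and the net property give $\bar U(F_{\pi_t})\le\rho^*+\zeta$. In every case $\bar U(F_{\pi_t})\le\rho^*+2$, because $\bar U$ is 1-Lipschitz and equals $\rho$ at some law. ∎

## Appendix D: Proofs of Theorems 4 and 5

Under all three labellings, $H$ and $b$ are $\tilde O(1)$. Under (A) and (B), so are $D$ and $b'$. All stage lengths and starting times are deterministic.

**Proof of Theorem 4.** We show that the regret is $\tilde O(T\eta)$. This is trivial if $\eta>1$, so assume $\eta\le1$.

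A stage that starts by time $T$ has $n\le T$. Each epoch therefore has at most $L$ stages, and the reserves suffice. There are $\tilde O(1)$ stages in total.

*Validity.* We prove by induction that every action with $\Gamma_k\le L\eta_r$ is active in epoch $r$. This holds for $r=0$. If $\Gamma_k\le L\eta_{r+1}=\eta_r$, then $k$ is active in epoch $r$, and (2) gives $w_k\ge e^{-3}/K$ there. By Lemma 5(i) and $2300>110e^3$, the last stage of that epoch plays $k$ at least $Lm_{r+1}$ times.

*Decision variance.* Consider a stage of length $n\ge2$ in epoch $r$. Let $\tau$ be the number of plays of an active action $k$ in the previous stage. Then $c_k=1+\lfloor\tau/m_r\rfloor$. The weights $w_k$ are constant within an epoch, so Lemma 5(i) gives

$$nw_k/220\le\tau+b'\le c_k(m_r+b').$$

Thus Lemma 5(ii) applies with $M=n/(220(m_r+b'))$. It also applies with this $M$ when $n=1$. Since $m_r=\tilde O(\eta^{-2})$,

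$$\sum_i\omega_iA_i=\tilde O\big(B\sqrt T/\eta+K\big)$$

in every stage.

*The remaining terms.* Initialization takes $\tilde O(K)$ rounds, because $\eta_0>1/L$. An epoch $r<r^*$ lasts $\tilde O(K/\eta_r^2)$ rounds and has $\zeta=\tilde O(\eta_r)$, so its $\zeta$ terms sum to $\tilde O(K/\eta)$. In the last epoch they sum to $\tilde O(T\eta)$. By Lemma 6, the regret is

$$\tilde O\Big(T\eta+\frac{K+B\sqrt T}\eta\Big)=\tilde O(T\eta)=\tilde O\big(\sqrt{KT}+B^{1/2}T^{3/4}\big).$$

For (A), $B\le\sqrt K$, and $\sqrt{KT}\le K^{1/4}T^{3/4}$. For (B), $N_i\le2^i$ gives

$$B\le2\max_iN_i^{1/2-1/d}\le2\max\{1,(KD)^{1/2-1/d}\}.$$

These give the two stated bounds. ∎

**Proof of Theorem 5.** The first $m=\tilde O(\sqrt T)$ rounds cost at most $m$. Every stage that starts by time $T$ has $n\le2T$ and is valid, and there are $O(\log T)$ such stages. In each of them,

$$n/\sqrt c=\sqrt{2nm}=\tilde O(T^{3/4}).$$

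Lemma 5(iii), the trivial bound $A_i\le2T$ and Lemma 6 bound the regret by

$$T\zeta+\tilde O\Big(\sqrt D\,T^{3/4}+\max_i\omega_i\min\{N_i,T\}\Big).$$

For (A), the maximum is at most $\min\{K,T\}$. For (B), it is at most $2\min\{KD,T\}^{1-1/d}$. In both cases $T\zeta=\tilde O(T^{3/4})$.

For (C), the maximum is $O(T^{1/4})$ and $\sqrt D\le T^{1/8}$, while $T\zeta=O(T/\log^2T)+\tilde O(T^{3/4})$. ∎

## References

1. S. Vakili, A. Boukouvalas, Q. Zhao. Decision variance in risk-averse online learning. arXiv:1807.09089.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
3. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
4. C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *J. Banking & Finance*, 2002.
5. S. Yitzhaki. Stochastic dominance, mean variance, and Gini's mean difference. *Amer. Econ. Rev.*, 1982.
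6. A. Sani, A. Lazaric, R. Munos. Risk-aversion in multi-armed bandits. *NeurIPS*, 2012.
7. S. Vakili, Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.
8. A. Cassel, S. Mannor, A. Zeevi. A general approach to multi-armed bandits under risk criteria. *COLT*, 2018.
9. Y. Chen, J. Lu. Bandit allocational instability. arXiv:2602.07472.
10. K. Wang, Y. Ye, H. Zhong. Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841.
11. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
12. H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, G. Velegkas. Replicable bandits. *ICLR*, 2023.
13. R. Deb, A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944.
14. M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
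15. M. Hopkins, S. Liu, C. Ye, Y. Yoshida. From generative to episodic: sample-efficient replicable reinforcement learning. Preprint, 2025.
16. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
17. P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.
18. Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.
19. M. Hopkins, S. Moran. The role of randomness in stability. arXiv:2502.08007.
20. R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.
21. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
22. E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
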